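# A threshold for the proximity parameter in symmetric cone horizontal linear complementarity problems with large handicap

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider strictly feasible $P_*(\kappa)$ horizontal linear complementarity problems on a product of $m$ symmetric cones of total rank $r$. Suppose that the central path, up to accuracy $\epsilon$, consists of $\mathcal N$ arcs on which every block of the scaling point changes by a factor of at most $e^\tau$, where $\tau$ is below an absolute constant. We give a predictor-corrector algorithm which, started near the path, takes $O(e^{Cm\tau}mr\,\mathcal N)$ steps in real arithmetic, up to a factor polylogarithmic in $\kappa$ and the other parameters. For $\tau$ of order $\log m/m$, the cost per arc is therefore polynomial in $r$ and $\log\kappa$. Conversely, for every fixed $\alpha>0$, any $P$-matrix linear complementarity problem reduces in polynomial time to one in $m$ variables with polynomially many arcs for $\tau=m^{-1+\alpha}$. Hence a polynomial cost per arc at this radius would solve all $P$-matrix problems in polynomial time. The same holds for an extension of the straight line complexity bound of linear programming with polylogarithmic dependence on $\kappa$.

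**Keywords** Horizontal linear complementarity problem · Cartesian product of symmetric cones · Predictor-corrector algorithm · Handicap · Straight line complexity

## 1 Introduction

The general linear complementarity problem (LCP) is NP-complete [4]. For $P_*(\kappa)$-matrices, Kojima et al. [11] gave interior-point algorithms (IPAs) whose running time is polynomial in the input length and in the handicap $\kappa$. The handicap can be exponential [7], while its logarithm is polynomial in the input length [9]. An algorithm polynomial in $\log\kappa$ would thus solve the $P$-matrix LCP (P-LCP) in polynomial time. No such algorithm is known.

Luo and Xiu [13] and Asadi et al. [2] extended the theory to Cartesian products of symmetric cones. For the horizontal problem (SCHLCP), Darvay and Rigó [6] analysed a predictor-corrector (PC) IPA based on an algebraically equivalent transformation. They identified a region of parameters in which it is well defined: the proximity parameter is at most $1/(6+8\kappa)$, and the update parameter is smaller by a factor $\sqrt r$. The largest admissible values give $O((1+\kappa)\sqrt r)$ iterations per halving of the gap. For LCPs in $n$ variables, Ma, Végh and Vladu [14] recently obtained $O(\min\{\sqrt n(1+\kappa),\,n^{9/8}\sqrt{1+\kappa}\})$.

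These bounds do not separate two possible effects of a large handicap. The central path may be long, or it may be hard to find even from nearby. In linear programming only the shape of the path matters. Allamigeon et al. [1] bound the number of iterations by a polynomial times the *straight line complexity*, the least number of segments of a polygonal path in a neighbourhood of the central path.

In this paper we determine from how far a corrector can reach the central path at a cost polynomial in $\log\kappa$. We measure proximity by the relative distance $\tau$ to the center, rather than by a residual. The decisive quantity is $m\tau$, where $m$ is the number of cones.

- For $\tau$ below an absolute constant, a corrector needs $O(e^{Cm\tau}mr)$ steps times a logarithm, whatever the cones are. The resulting PC IPA spends at most one iteration on each arc of diameter $\tau$ (Theorem 1).
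- Every P-LCP reduces to one whose central path has polynomially many arcs of diameter $m^{-1+\alpha}$. At that scale, merely halving the distance to a center is as hard as P-LCP (Theorem 2).

So the exponent in the threshold $1/m$ is sharp, unless P-LCP is solvable in polynomial time. The hard instances have polynomial straight line complexity even in a very narrow neighbourhood (Corollary 2).

A version of the algorithm also needs only $O(\sqrt{mr(1+\kappa)})$ iterations per halving of the gap in the worst case, with one matrix inversion each. This count is of lower order than that of [6] when $\kappa\gg m$, and than that of [14] when $\kappa\gg n$.

The use of Rump's theorem [16] to construct bounded, slowly changing weights is due to [14], for scalar blocks. Lemmas 2 and 3 develop this idea for arbitrary blocks. We iterate on a single scaling point, as Permenter [15] does, and one corrector borrows soft thresholding [8]. The reduction places a parametric path of Lemke's type [12] inside a small part of a central path. To our knowledge, the two correctors and the reduction are new.

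Section 2 describes the problem. Sections 3 and 4 present the search directions and the algorithm, and Section 5 analyses them. Section 6 contains the reduction, and Section 7 concludes.

## 2 The Cartesian $P_*(\kappa)$-SCHLCP and its central path

Let $\mathcal V=\mathcal V_1\times\dots\times\mathcal V_m$ be a product of Euclidean Jordan algebras of ranks $r_i$, with total rank $r$, identity $e$ and cone of squares $\mathcal K$. We write $\|\cdot\|$ for the Frobenius norm and its operator norm, and $\|\cdot\|_\infty$ for the spectral norm. The Appendix lists the facts that we use. The problem is

$$Qx+Rs=q,\qquad \langle x,s\rangle=0,\qquad x,s\in\mathcal K .$$

The pair $(Q,R)$ has the $P_*(\kappa)$ property if $Qx+Rs=0$ implies

$$\langle x,s\rangle+4\kappa\sum_i\max\{\langle x_i,s_i\rangle,0\}\ge0.$$

Put $\chi=\sqrt{1+4\kappa}$. We use the property in the following form. If $Qx+Rs=0$ and $\alpha_i,\beta_i\ge 0$, then

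$$\langle x_i,s_i\rangle\le\alpha_i-\beta_i\ \text{ for all } i\quad\Longrightarrow\quad\sum_i\beta_i\le\chi^2\sum_i\alpha_i. \tag{1}$$

We assume that a strictly feasible pair exists. Then there is a unique center for each $\mu>0$ [2, 13]. With $\mu=\mu^0e^{-2t}$, it has the form $x(t)=\sqrt\mu\,w(t)$, $s(t)=\sqrt\mu\,w(t)^{-1}$, where

$$Qw(t)+Rw(t)^{-1}=q/\sqrt\mu. \tag{2}$$

For an accuracy $0<\epsilon<2r\mu^0$, let $t_\epsilon=\frac12\log(2r\mu^0/\epsilon)$.

The Thompson distance [18] between the $i$th blocks of $w,w'\in\operatorname{int}\mathcal K$ is the least $\delta$ with $e^{-\delta}w_i\preceq w_i'\preceq e^\delta w_i$. Let $d_1(w,w')$ be the sum of these $m$ distances and $d_\infty(w,w')$ their maximum.

**Definition 1** For $p\in\{1,\infty\}$, let $\mathcal N_p(\tau)$ be the least number of closed intervals into which $[0,t_\epsilon]$ can be divided so that $d_p(w(t),w(t'))\le\tau$ whenever $t,t'$ lie in the same interval.

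Unlike the length of the path, this number ignores oscillations of amplitude below $\tau$.

## 3 Search directions

Fix $w\in\operatorname{int}\mathcal K$ and a target $t$. The scaled pair $\bar Q=QP(w^{1/2})$, $\bar R=RP(w^{-1/2})$ is again $P_*(\kappa)$. Applying (1) to pairs $(y,-y)$ shows that $\bar Q-\bar R$ is invertible. Define

$$G=(\bar R-\bar Q)^{-1}\bar R,\qquad b=(\bar Q-\bar R)^{-1}\big(q/\sqrt\mu-\bar Qe-\bar Re\big),$$

and $g(y)=(e+y)^{-1}-e+y$. For all $v\in\mathcal V$,

$$\bar Q\,Gv+\bar R\,(v-Gv)=0. \tag{3}$$

Write $w(t)=P(w^{1/2})(e+y^*)$. By (2), $y^*$ is the unique solution with $e+y\succ0$ of

$$y=\mathcal T(y):=b+Gg(y). \tag{4}$$

Here $b$ is the Nesterov–Todd direction. When $\kappa$ is large, $b$ may be huge although $y^*$ is small.

Consider the complete directed graph on $\{1,\dots,m\}$, with loops, in which the edge $j\to i$ has weight $\|G_{ij}\|/36$. The weight of a walk is the product of its edge weights, and the empty walk has weight 1. Let $\pi_i$ be the largest weight of a walk ending at $i$. Lemma 2 shows that it is finite, so it is obtained by a shortest path computation. Put

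$$\Pi=\sum_i\pi_i,\qquad \|y\|_\pi=\max_i\frac{\|y_i\|}{\pi_i},\qquad\|u\|_*=\sum_i\frac{\|u_i\|}{\pi_i}.$$

### 3.1 The short-range corrector

For $a\in\mathcal V_i$, let $S(a;\delta)$ be obtained by clipping the eigenvalues of $a$ to the smallest symmetric interval for which $\|S(a;\delta)-a\|\le\delta$. Clipping is the projection onto a ball of the spectral norm. Hence $\|a-a^*\|\le\delta$ implies

$$\|S(a;\delta)\|_\infty\le\|a^*\|_\infty,\qquad\|S(a;\delta)-a^*\|\le2\delta. \tag{5}$$

**Corrector S** has input $(w,t,\eta)$ with $0<\eta\le1/400$.

1. Set $y^0=0$ and $\delta_k=2^{-k}\sqrt r$. Iterate $y_i^{k+1}=S\big(\mathcal T(y^k)_i;\ \delta_k\pi_i/4\big)$. Reject if some iterate has $\sum_i\|y_i^k\|_\infty>1/400$.
2. At the first $k$ with $\delta_k\le\eta/(4\Pi)$, put $y=y^k$ and $y'=\mathcal T(y)$. Reject if $\|y'-y\|_\pi>\eta/(2\Pi)$.
3. Otherwise accept, and return $w^+=P(w^{1/2})(e+y)$ together with

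$$x=\sqrt\mu\,P(w^{1/2})(e+y'),\qquad s=\sqrt\mu\,P(w^{-1/2})\big(e-y'+g(y)\big). \tag{6}$$

### 3.2 The long-range corrector

Lemma 10 in the Appendix gives an absolute constant $C_0\ge100$ and, for $0<\rho\le1/4$, a map $\tilde g:\mathcal V\to\mathcal V$ that acts blockwise. It agrees with $g$ when $\|y\|_\infty\le\rho$, and everywhere

$$\|\tilde g(y)_i\|\le\sqrt{r_i},\qquad\|\tilde g'(y)\|\le C_0\rho,\qquad\|\tilde g''(y)[h,h]\|\le C_0\|h\|^2. \tag{7}$$

Let $0<\tau\le\tau_0:=1/(16C_0)$, and set

$$\rho=4\tau,\qquad\Lambda=36e^{360C_0m\rho},\qquad A=C_0m\Lambda^2,\qquad\theta=\frac1{4Ar}.$$

Let $\Theta_\gamma$ multiply block $i$ by $\min\{1,\gamma/\pi_i\}$. For a block-diagonal operator $\Delta$, let $G_\Delta=G(I-\Delta G)^{-1}$. The corrector turns on the nonlinear terms gradually, in increasing order of the weights.

**Corrector L** has input $(w,t,\eta)$.

1. Set $\gamma=\theta$, $y=b$ and $u=-\Theta_\gamma\tilde g(b)$.
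2. While $\gamma<\max_i\pi_i$, do the following.
   - Replace $u$ by $u-(\Theta_{(1+\theta)\gamma}-\Theta_\gamma)\tilde g(y)$, and then $\gamma$ by $(1+\theta)\gamma$.
   - With $\Delta=\Theta_\gamma\tilde g'(y)$, compute the Newton direction $h=-G_\Delta u$.
   - Replace $u$ by $\Theta_\gamma\big(\tilde g(y)+\tilde g'(y)h-\tilde g(y+h)\big)$, and then $y$ by $y+h$.
3. Reject unless $e+y\succ0$. Otherwise return the result of Corrector S on $\big(P(w^{1/2})(e+y),t,\eta\big)$.

## 4 The predictor-corrector algorithm

The algorithm has two versions. Version $p=1$ uses Corrector S and $\tau=1/1500$. Version $p=\infty$ uses Corrector L and any $0<\tau\le\tau_0$. Both call the corrector with $\eta=\tau/2$.

**Algorithm 4.1**

> *Input:* $\epsilon$, $\kappa$, $\mu^0$ and a point $w$ with $d_p(w,w(0))\le\tau$.
>
> Let $J=\lceil\chi\sqrt{mr}\,t_\epsilon/\tau\rceil$ and $t_j=jt_\epsilon/J$. Set $j=0$.
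>
> **while** $j<J$ **do**
>
> - *(predictor step)* If the corrector accepts $(w,t_J)$, set $j'=J$. Otherwise bisect between $j+1$ and $J$ to find $j'$ such that $(w,t_{j'})$ is accepted and $(w,t_{j'+1})$ is rejected.
> - *(corrector step)* Replace $w$ by the point returned for $t_{j'}$, and set $j=j'$.
>
> *Output:* the pair (6) returned for $t_J$.

By a *step* we mean one pass through the loop of a corrector. We work in exact real arithmetic, with spectral decompositions available. A step, and the computation of $G$ and $\pi$, take a number of operations polynomial in $\dim\mathcal V$.

## 5 Analysis of the algorithm

### 5.1 Technical lemmas

**Lemma 1** *For all $t,t'$,*

$$d_1(w(t),w(t'))\le\chi\sqrt{mr}\,|t-t'|,\qquad d_\infty(w(t),w(t'))\le|t-t'|+\log(2r\chi^2).$$

*Proof* The path is smooth by the implicit function theorem. Scale at $w(t)$ and let $\dot y=P(w^{-1/2})\dot w$. Differentiating (2) gives $\bar Q(\dot y-e)+\bar R(-\dot y-e)=0$. The block products are $r_i-\|\dot y_i\|^2$, so $\|\dot y\|\le\chi\sqrt r$ by (1). The $d_1$-speed is $\sum_i\|\dot y_i\|_\infty\le\sqrt m\,\|\dot y\|$, which proves the first bound.

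The block products of the difference of two centers are

$$r_i(\mu+\mu')-\sqrt{\mu\mu'}\big(\langle w_i,w_i'^{-1}\rangle+\langle w_i',w_i^{-1}\rangle\big).$$

By (1), the traces of $P(w^{-1/2})w'$ and of its inverse are at most $2r\chi^2e^{|t-t'|}$. This proves the second bound. ∎

We use the following theorem of Rump [16], in the form quoted in [14, Theorem 2.10]. Let $Z$ be a real $k\times k$ matrix with $\zeta=|Z_{21}Z_{32}\cdots Z_{1k}|^{1/k}>0$. Then there are a real vector $\xi\ne0$ and a number $\lambda\ge\zeta/(3+2\sqrt2)$ such that $|Z\xi|=\lambda|\xi|$ componentwise.

**Lemma 2** *Let $\Delta$ be block-diagonal with $\|\Delta\|\le1/4$. Then $G_\Delta$ exists. With $h_{ij}=\|(G_\Delta)_{ij}\|$, any distinct indices $i_1,\dots,i_k$ satisfy*

$$\big(h_{i_1i_k}+1/\chi\big)\prod_{a<k}h_{i_{a+1}i_a}\le18^k. \tag{8}$$

*Consequently, for the edge weights $h_{ij}/36$, a closed walk with $k$ edges has weight at most $2^{-k}$. The largest weight $\pi_i(\Delta)$ of a walk ending at $i$ satisfies*

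$$1\le\pi_i(\Delta)\le18\chi,\qquad h_{ij}\le36\,\pi_i(\Delta)/\pi_j(\Delta). \tag{9}$$

*Proof* For $v\in\mathcal V$, put $u=(I-\Delta G)v$, $x=Gv$ and $s=v-x=u-(I-\Delta)x$. By (3), we may apply (1) to $(x,s)$, and

$$\langle x_i,s_i\rangle\le\|x_i\|\|u_i\|-\tfrac34\|x_i\|^2. \tag{10}$$

If $u=0$, then $x=0$ and so $v=0$. Thus $G_\Delta$ exists, and $x=G_\Delta u$.

Let $\|E\|\le1/\chi$. We claim that no $u\ne0$ satisfies

$$\|((G_\Delta+E)u)_i\|\ge3\|u_i\|\quad\text{for all } i.$$

For such a $u$ we would have $3\|u_i\|\le\|x_i\|+\|(Eu)_i\|$, and (10) would give

$$\langle x_i,s_i\rangle\le\tfrac16\|(Eu)_i\|^2-\tfrac14\|x_i\|^2.$$

By (1), $\|x\|\le\|u\|$. Then $3\|u\|\le\|x\|+\|Eu\|\le2\|u\|$, a contradiction.

Read indices cyclically. Choose unit vectors $f_a,f_a'\in\mathcal V_{i_a}$ with $\langle f'_{a+1},G_\Delta f_a\rangle=h_{i_{a+1}i_a}$. Let $E=\chi^{-1}f_1'\langle f_k,\cdot\rangle$ and $Z_{ac}=\langle f'_a,(G_\Delta+E)f_c\rangle$. The cyclic product of $Z$ is the left side of (8). If it exceeded $18^k$, Rump's theorem would give $\xi\neq 0$ with $|Z\xi|\ge3|\xi|$. Then $u=\sum_a\xi_af_a$ would contradict the claim. This proves (8).

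Closed walks decompose into simple cycles, which gives their bound. The maximum defining $\pi_i(\Delta)$ is therefore attained on a simple path. By (8), a simple path with $k$ vertices has weight at most $18^k\chi/36^{k-1}\le18\chi$. Appending an edge to an optimal walk gives the last inequality in (9). ∎

The next lemma shows that the weights $\pi=\pi(0)$ remain useful when $\Delta$ varies. It is the source of the factor $e^{Cm\tau}$.

**Lemma 3** *Let $\Delta$ be as in Lemma 2, and let $K=\sum_l\|\Delta_l\|$. Then*

$$\|(G_\Delta)_{ij}\|\le36e^{360K}\pi_i/\pi_j .$$

*Proof* The function $s\mapsto\log\pi_i(s\Delta)$ is Lipschitz on $[0,1]$. Fix a point where it is differentiable. Let $a_{ij}$ be the edge weights at that point, and let $i_0,\dots,i_k=i$ be an optimal path, with edge weights $e_c=a_{i_{c+1}i_c}>0$.

The weight of this path is a lower bound for $\pi_i(s\Delta)$, with equality at the chosen point. Since $\frac d{ds}G_{s\Delta}=G_{s\Delta}\Delta G_{s\Delta}$, we obtain

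$$\Big|\frac d{ds}\log\pi_i(s\Delta)\Big|\le36\sum_l\|\Delta_l\|\sum_{c<k}t_{c,l},\qquad t_{c,l}=\frac{a_{i_{c+1}l}\,a_{li_c}}{e_c}.$$

Fix $l$ and omit it from $t_{c,l}$. Optimality gives $t_c\le1$. For $b<c$,

$$t_bt_c=\frac{a_{i_{c+1}l}\,a_{li_b}}{e_b\cdots e_c}\cdot\big(a_{li_c}\,e_{c-1}\cdots e_{b+1}\,a_{i_{b+1}l}\big).$$

The first factor is at most 1, because a shortcut through $l$ cannot improve the path. The second is the weight of a closed walk with $c-b+1$ edges. Hence $t_bt_c\le2^{-(c-b+1)}$.

If $t_{c_0}$ is the largest term, then $t_c\le2^{-(|c-c_0|+1)/2}$ for $c\ne c_0$. So $\sum_ct_c<5$. It follows that $|\log\pi_i(\Delta)-\log\pi_i|\le180K$, and (9) completes the proof. ∎

### 5.2 The corrector step

**Lemma 4** *Corrector S takes $O(\log(r\chi/\eta))$ steps.*

*i. If it accepts, then $d_1(w^+,w(t))\le2\eta$, and the pair (6) is strictly feasible with $\langle x,s\rangle\le2r\mu$.*

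*ii. It accepts whenever $d_1(w,w(t))\le1/500$.*

*Proof* The number of steps follows from $\Pi\le18m\chi$.

We have $g'(y)=I-P(e+y)^{-1}$. On a block with $\|y_j\|_\infty\le\rho_j\le1/200$, its norm is at most $(1-\rho_j)^{-2}-1\le2.1\rho_j$. By (9), any two points $y,\bar y$ obeying these bounds satisfy

$$\|\mathcal T(y)-\mathcal T(\bar y)\|_\pi\le80\Big(\sum_j\rho_j\Big)\|y-\bar y\|_\pi. \tag{11}$$

i. Consider the $\|\cdot\|_\pi$-ball of radius $\eta/\Pi$ around the final $y$. On it, (11) applies with $\rho_j=\|y_j\|_\infty+\eta\pi_j/\Pi$, and $\sum_j\rho_j\le1/200$. So $\mathcal T$ contracts by the factor $2/5$, and the test in step 2 shows that it maps the ball into itself.

Its fixed point is $y^*$. Thus $\sum_i\|y_i-y_i^*\|\le\eta$, which gives the distance bound. The pair (6) satisfies the linear equation by the definition of $\mathcal T$. The eigenvalues of $e+y'$ and $e-y'+g(y)$ lie in $[0.99,1.01]$, which gives the remaining claims.

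ii. Now $\sum_i\|y_i^*\|_\infty\le e^{1/500}-1\le1/400$. We show by induction that

$$\|y_i^k\|_\infty\le\|y_i^*\|_\infty\ \text{ for all } i,\qquad\|y^k-y^*\|_\pi\le\delta_k.$$

This holds for $k=0$. If it holds for $k$, then (11) gives $\|\mathcal T(y^k)-y^*\|_\pi\le\delta_k/4$, and (5) gives it for $k+1$. So step 1 does not reject. At termination $\|y'-y\|_\pi\le\frac54\delta_k\le\eta/(2\Pi)$. ∎

**Lemma 5** *For an absolute constant $C$, Corrector L takes $O(e^{Cm\tau}mr\log(r\chi/\eta))$ steps. Statement i of Lemma 4 holds for it, and it accepts whenever $d_\infty(w,w(t))\le3\tau$.*

*Proof* The loop runs $O(Ar\log(Ar\chi))$ times, which gives the count. Statement i is inherited from Corrector S.

By (7), each $\Delta$ in the loop has $\|\Delta_j\|\le C_0\rho\le1/4$. So $G_\Delta$ exists, and Lemma 3 gives

$$\|h_j\|\le\Lambda\pi_j\|u\|_*. \tag{12}$$

Since $h=G(\Delta h-u)$, the updates preserve the identity

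$$y=b+G\big(\Theta_\gamma\tilde g(y)+u\big).$$

Put $\nu=\gamma\|u\|_*$. We show that $\nu\le1/(2A)$ after every pass. Initially $\nu\le\theta^2r\le1/(2A)$.

The change of $\gamma$ affects only blocks with $\pi_j>\gamma$, and changes their multipliers by at most $\theta\gamma/\pi_j$. It therefore raises $\nu$ to at most $(1+\theta)(\nu+\theta r)\le1/A$. By (7) and (12), the Newton step then replaces $\nu$ by at most

$$\gamma\sum_j\frac{\gamma}{\pi_j}\cdot\frac{C_0\|h_j\|^2}{2\pi_j}\le\frac A2\nu^2\le\frac1{2A}.$$

When the loop ends, $\Theta_\gamma=I$ and all $\pi_j\le\gamma$. Suppose that we continued with Newton steps at this $\gamma$. Each would divide $\nu$ by at least 4 and would satisfy $\sum_j\|h_j\|\le m\Lambda\nu$. The steps would converge to a solution $y^\circ$ of $y=b+G\tilde g(y)$, and

$$\sum_j\|y_j-y_j^\circ\|\le m\Lambda/A\le1/3600.$$

This solution is unique. Indeed, the difference of two solutions is annihilated by $I-G\bar\Delta$, where $\bar\Delta$ is an average of values of $\tilde g'$. That operator is invertible by Lemma 2.

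If $d_\infty(w,w(t))\le3\tau$, then $\|y^*\|_\infty\le e^{3\tau}-1\le\rho$. Thus $\tilde g(y^*)=g(y^*)$, and $y^\circ=y^*$. The point passed to Corrector S is then within $d_1$-distance $1/500$ of $w(t)$, so it is accepted. ∎

### 5.3 The predictor step

**Lemma 6** *Algorithm 4.1 is well defined and maintains $d_p(w,w(t_j))\le\tau$. Every iteration except the last satisfies $d_p(w(t_j),w(t_{j'}))>\tau$.*

*Proof* By Lemmas 4 and 5, a target within distance $3\tau$ of $w$ is accepted, and an accepted target is approximated within $\tau$. Consecutive grid points are at distance at most $\tau$ by Lemma 1. So $t_{j+1}$ is accepted, and bisection can maintain an accepted lower index and a rejected upper index.

If $t_{j'+1}$ is rejected, then $d_p(w,w(t_{j'+1}))>3\tau$. The triangle inequality gives the last claim. ∎

### 5.4 Complexity bound

Put $\mathcal L=\log\big(r\chi(2+t_\epsilon)/\tau\big)$.

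**Theorem 1** *Consider a strictly feasible Cartesian $P_*(\kappa)$-SCHLCP and a starting point with $d_p(w,w(0))\le\tau$. Algorithm 4.1 returns a strictly feasible pair with $\langle x,s\rangle\le\epsilon$ after at most $\mathcal N_p(\tau)$ iterations.*

*i. For $p=\infty$ and $0<\tau\le\tau_0$, the total number of steps is*

$$O\big(e^{Cm\tau}\,mr\,\mathcal L^2\,\mathcal N_\infty(\tau)\big).$$

*ii. For $p=1$, each iteration needs one matrix inversion, one computation of $\pi$, and $O(\mathcal L^2)$ steps that solve no further linear system. The number of iterations is at most*

$$\Big\lceil750\sqrt{mr(1+4\kappa)}\,\log\frac{2r\mu^0}\epsilon\Big\rceil .$$

*Proof* By Lemma 6, no interval of Definition 1 contains the starting times of two iterations. Each iteration calls the corrector $O(\mathcal L)$ times. Lemmas 4 and 5 give the cost of a call and the properties of the output.

For $p=1$, the operators $(\bar Q-\bar R)^{-1}$ and $G$ and the weights $\pi$ do not depend on the target. Finally, $\mathcal N_1(\tau)\le J$ by Lemma 1. ∎

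**Corollary 1** *Let $0<\tau\le\tau_0$. Suppose that a continuous curve $z:[0,t_\epsilon]\to\operatorname{int}\mathcal K$ traverses once a polygonal path with $T$ segments, and $d_\infty(z(t),x(t))\le\tau/4$ for all $t$. Then*

$$\mathcal N_\infty(\tau)=O\big(rT(t_\epsilon+\log(2r\chi))/\tau\big).$$

*If moreover $\tau=\Theta(\log(2m)/m)$, the number of steps is at most $T$ times a polynomial in $r$, $t_\epsilon$ and $\log(2+\kappa)$.*

*Proof* Map one end $a$ of a segment $[a,a']$ to $e$ by $P(a^{-1/2})$. The points of the segment then share a Jordan frame, and each eigenvalue moves monotonically. So its $d_\infty$-length is at most $r\,d_\infty(a,a')$. By Lemma 1,

$$d_\infty(a,a')\le\tau/2+2t_\epsilon+\log(2r\chi^2).$$

Dividing $z(t)$ by $\sqrt\mu$ adds at most $t_\epsilon$ to the total length. Cutting the resulting curve into pieces of length at most $\tau/2$ gives intervals as in Definition 1. ∎

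## 6 Sharpness of the threshold

We now turn to ordinary LCPs, where each block is a single coordinate. In this section, norms are maximum norms and $e$ is the all-one vector.

Consider the problem $v=Mu+q$, $u,v\ge0$, $u^Tv=0$, with an integer $P$-matrix $M$ of order $n$, an integer vector $q$, and encoding length $L$. After a lexicographic perturbation of $q$ of polynomial length [5], and clearing denominators, we may assume that its solution satisfies $u^*+v^*>0$. It suffices to find $I=\{i:u_i^*>0\}$.

Let the integer $a\ge1$ bound the absolute values of the data, and put $B=(2na)^{n+1}$. Then $B\ge4a$ and $B\ge2(1+na)$. The following is a form of the error bound in [3].

**Lemma 7** *If $v=Mu+p$ and $u_iv_i\le0$ for all $i$, then $\|(u,v)\|\le B\|p\|$.*

*Proof* Choose a diagonal $D$ with entries in $[0,1]$ and $Du+(I_n-D)v=0$. Then

$$(D+(I_n-D)M)u=-(I_n-D)p.$$

The determinant of this matrix is a convex combination of principal minors of $M$, so it is at least 1. Cramer's rule gives $\|u\|\le n!\,a^{n-1}\|p\|$, and the bound on $v$ follows. ∎

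By Lemma 7 and Cramer's rule, the positive entries of $(u^*,v^*)$ lie in $[1/B,\,B^2/4]$.

### 6.1 The construction

We replace each complementarity condition by a long chain of pairs, each of which is only slightly nonlinear in the relevant range. Take an integer $\ell\ge4$ and set

$$\omega=1+\frac1\ell,\qquad\rho=\frac{\omega-\omega^{-1}}2,\qquad c=\frac{\omega+\omega^{-1}}2=\sqrt{1+\rho^2},$$

$$k=126(\ell+1)\lceil\log_2B\rceil,\qquad\sigma=\rho B^{-9}.$$

Note that $1/(\ell+1)\le\rho\le1/\ell$. The new problem has $N=n(k+1)+2$ pairs, indexed by $\star$, $0$ and $(i,j)$, where $1\le i\le n$ and $0\le j\le k$. In terms of $\xi=(x-s)/2$ and $\zeta=(x+s)/2$, its $N$ equations are

$$\begin{aligned}
&\xi_\star=0,\qquad\xi_0=-\tfrac34,\\
&\xi_{i,j+1}=\xi_{ij}+\tfrac12(\zeta_{ij}-c\,\zeta_\star)\qquad(j<k),\\
&\rho\zeta_\star e+\xi_{\cdot k}=M(\rho\zeta_\star e-\xi_{\cdot0})+\sigma q+2x_0(2\rho e-\sigma q).
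\end{aligned}\tag{13}$$

**Lemma 8** *System (13) is equivalent to $s=M'x+q'$ with a rational $P$-matrix $M'$. Its center for $\mu=1$ is given by*

$$(x_\star,s_\star)=(1,1),\qquad(x_0,s_0)=(\tfrac12,2),\qquad(x_{ij},s_{ij})=(\omega,\omega^{-1}).$$

*Proof* Let $(x,s)$ solve the homogeneous system with all coordinate products nonpositive, that is, $|\zeta|\le|\xi|$. The pairs $\star$ and $0$ vanish. The chain equations give $\xi_{ik}=\gamma_i\xi_{i0}$ with $\gamma_i>0$. The last equation becomes $(\operatorname{diag}(\gamma)+M)\xi_{\cdot0}=0$, so $(x,s)=0$.

Taking $x=0$ shows that (13) can be solved for $s$. The resulting matrix reverses the sign of no nonzero vector, so it is a $P$-matrix [5]. The center is checked by substitution. ∎

Take $\mu^0=1$ and let $\lambda=1/\sqrt\mu=e^t$. On the central path put $z=\lambda\xi$. Coordinatewise, $\lambda\zeta=\sqrt{1+z^2}$ and $\log w=\operatorname{arsinh}z$. The chain equations read $z_{i,j+1}=f(z_{ij})$, where

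$$f(z)=z+\tfrac12\big(\sqrt{1+z^2}-c\big).$$

The function $f$ is increasing and convex, and it fixes $\pm\rho$. In particular, every $z_{ij}$ lies between $z_{i0}$ and $z_{ik}$.

Put $u=\rho e-z_{\cdot0}$ and $v=\rho e+z_{\cdot k}$. Let $\phi(y)=\rho+f^k(\rho-y)$, where $f^k$ is the $k$th iterate. Then

$$v_i=\phi(u_i),\qquad v=Mu+p(\lambda),\qquad p(\lambda)=\sigma\lambda q+\nu(\lambda)(2\rho e-\sigma q). \tag{14}$$

Here $\nu=2w_0$. Since $z_0=-3\lambda/4$, we have $0<\nu\le\min\{1,2/\lambda\}$ and $|\nu'|\le2/\lambda^2$ for $\lambda\ge1$. The function $\phi$ is decreasing and convex, with $\phi(0)=2\rho$ and $\phi(2\rho)=0$.

### 6.2 The central path of the new problem

**Lemma 9** *Let $\lambda_1=B^7$.*

*i. For $1\le\lambda\le\lambda_1$, all $|z_{ij}|\le2\rho$.*

*ii. At $\lambda_1$, all $|z_{ij}|<\rho$. Moreover, $z_{i,k/2}\le-0.99\rho$ for $i\in I$, and $z_{i,k/2}\ge0.99\rho$ for $i\notin I$.*

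*iii. For $\lambda\ge\lambda_1$, every $z_{ij}$ is monotone in $\lambda$ and $|z_{ij}|\le\lambda$. The coordinate $u_i$ increases at rate at least $\sigma/(2B)$ for $i\in I$, and decreases for $i\notin I$.*

*Proof* For $|z|<\rho$ we have $f(z)\le z-(\rho^2-z^2)/5$. One of $\rho\pm z$ is at least $\rho$. Hence the ratio $H(z)=(\rho+z)/(\rho-z)$ satisfies

$$H(f(z))\le\frac{H(z)}{1+\rho/5},\qquad\text{where }(1+\rho/5)^k\ge B^{21}. \tag{15}$$

Let $\delta=\rho B^{-10}$. Applying (15) to the orbit of $\rho-\delta$ gives $\phi(\delta)\le\delta$. Thus every point $(y,0)$ or $(0,y)$ with $0\le y\le2\rho$ is within $\delta$ of the graph of $\phi$.

Suppose that $(\bar u,\bar v)\in[0,2\rho]^{2n}$ is complementary and $\bar v=M\bar u+\bar p$. Move each of its pairs by at most $\delta$ onto the graph, and subtract the result from $(u,v)$. Since $\phi$ is decreasing, Lemma 7 applies to the difference. It gives

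$$\|(u,v)-(\bar u,\bar v)\|\le B\|p(\lambda)-\bar p\|+B^2\delta. \tag{16}$$

i. Take $(\bar u,\bar v)=(0,2\rho\nu e)$. Then $\|p-\bar p\|\le\sigma\lambda_1a\le\rho/(4B)$, so the right side of (16) is at most $\rho$. Hence $|z_{i0}|,|z_{ik}|\le2\rho$.

ii. Take $(\bar u,\bar v)=\rho B^{-2}(u^*,v^*)$, whose positive entries lie in $[\rho B^{-3},\rho/4]$. The right side of (16) is at most

$$6\rho B^{-6}+\rho B^{-8}\le\beta:=\rho/(2B^3).$$

Therefore

$$u_i\ge\beta\ \ (i\in I),\qquad v_i\ge\beta\ \ (i\notin I). \tag{17}$$

Also $u_i,v_i<2\rho$ for all $i$, so all $z_{ij}\in(-\rho,\rho)$.

For $i\in I$ we have $H(z_{i0})\le4B^3$, and (15) gives $H(z_{i,k/2})\le4B^{-7}$. For $i\notin I$ we have $H(z_{ik})\ge1/(4B^3)$, and (15) gives $H(z_{i,k/2})\ge B^7/4$. Since $B\ge4$, this proves ii.

iii. By convexity and $\phi(\delta)\le\delta$,

$$|\phi'(y)|\le\frac{\delta}{\beta-\delta}\le4B^{-7}\ \text{ if } y\ge\beta,\qquad
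|\phi'(y)|\ge\frac{\beta-\delta}\delta\ge\frac{B^7}4\ \text{ if }\phi(y)\ge\beta .$$

Assume that (17) holds at some $\lambda\ge\lambda_1$, and let dots denote derivatives in $\lambda$. We have $\|\dot p-\sigma q\|\le6\sigma B^{-5}$. Differentiating (14) and using Lemma 7 gives $\|(\dot u,\dot v)\|\le\sigma B^2$. Consequently, the entries $\dot v_i$ for $i\in I$ and $\dot u_i$ for $i\notin I$ have absolute value at most $4\sigma B^{-5}$.

Replace these entries by zero and subtract $\sigma(u^*,v^*)$. The resulting pair has zero coordinate products. Its residual in the equation $v=Mu$ is at most

$$6\sigma B^{-5}+(1+na)\,4\sigma B^{-5}\le4\sigma B^{-4}.$$

By Lemma 7, its norm is at most $\sigma/(4B)$. Hence $\dot u_i\ge\sigma/(2B)$ for $i\in I$, and $\dot v_i\ge\sigma/(2B)$ for $i\notin I$.

It follows that (17), and with it these bounds, persist for all $\lambda\ge\lambda_1$. Each $u_i$ is monotone as stated, and so is $z_{ij}=f^j(\rho-u_i)$. The bound $|z_{ij}|\le\lambda$ follows from ii and $\sigma B^2\le1$. ∎

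**Theorem 2** *Given a P-LCP of encoding length $L$ and an integer $\ell\ge4$, one can construct in time polynomial in $L$ and $\ell$ a P-LCP in $N\ge\ell$ variables, its exact center for $\mu=1$, and a number $\tau\le4/\ell$. The product $N\tau$ is bounded by a polynomial in $L$ alone, and the following hold.*

*i. The solution of the new problem determines that of the original one in polynomial time.*

*ii. For every $0<\epsilon<2N$, the new problem has $\mathcal N_\infty(\tau)=O(N^2(1+t_\epsilon))$.*

*iii. For an explicit value of $\mu$, a point within $d_\infty$-distance $\tau/4$ of the central scaling point is computable in polynomial time. Any point within distance $\tau/8$ determines the original solution in polynomial time.*

*In particular, for every fixed $\alpha>0$ there is a polynomial-time reduction with $\tau\le N^{-1+\alpha}$.*

*Proof* Take (13) and $\tau=4\rho$. Then $1\le N\tau=O(n\log B)$, which is polynomial in $L$. Choosing $\ell$ so that $\ell^\alpha$ exceeds this polynomial gives the last assertion.

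i. By Lemma 9, the centers are bounded for $\mu\le1$. They therefore converge to the unique solution. In the limit, $\xi_{i0}=(\rho-u_i)/\lambda$ is negative for $i\in I$ and nonnegative otherwise. So $I=\{i:s_{i0}>0\}$.

ii. All coordinates satisfy $|\log w|\le\operatorname{arsinh}\lambda\le t_\epsilon+2$. We have $w_\star=1$, and $w_0$ is monotone. The other coordinates of $\log w$ stay in $[-\tau/2,\tau/2]$ before $\lambda_1$ and are monotone afterwards.

Cut the path at $\lambda_1$, and whenever a coordinate of $\log w$ reaches a new multiple of $\tau$ during its monotone phase. This gives $O(N(1+t_\epsilon)/\tau)$ arcs of diameter at most $\tau$.

iii. Take $\mu=\lambda_1^{-2}$. Approximate the explicitly known coordinate $w_0$, and set all other coordinates to 1. By Lemma 9.ii, this point is within distance $\rho$ of the center. The same lemma gives $|\log w_{i,k/2}|\ge0.9\rho$, with negative sign exactly for $i\in I$. An approximation within $\rho/2$ therefore reveals $I$. ∎

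**Corollary 2** *Consider algorithms that start from a center of a P-LCP in $N$ variables and find a feasible pair with gap at most $\epsilon$. Below, $\mathrm{poly}$ denotes a polynomial in the input length, $\log(2+\kappa)$ and $\log(1/\epsilon)$. Each conclusion holds in the model of computation of the given algorithm.*

*i. Let $F$ be nondecreasing. A running time of $F(N\tau)\,\mathcal N_\infty(\tau)^{O(1)}\,\mathrm{poly}$ for all $1/N\le\tau\le\tau_0$ would solve every P-LCP in time $F(L^{O(1)})L^{O(1)}$.*

*ii. For any fixed $\alpha>0$, a running time of $\mathcal N_\infty(N^{-1+\alpha})^{O(1)}\,\mathrm{poly}$ would solve every P-LCP in polynomial time.*

*iii. The same conclusion holds for a running time of $T^{O(1)}\,\mathrm{poly}$. Here $T$ is the least number of segments of a strictly feasible polygonal path from the starting point to gap at most $\epsilon$ along which*

$$\Big\|\frac{xs}{x^Ts/N}-e\Big\|_2\le\frac1N .$$

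*Proof* For the constructed problem, $\log(2+\kappa)$ is polynomial in the input length [9]. A feasible pair with gap at most $\epsilon$ can be rounded to the solution for a polynomially bounded value of $\log(1/\epsilon)$ [11]. Parts i and ii now follow from Theorem 2, with $\ell$ a large constant in part i.

For iii, take $\alpha=1/4$ and join the ends of each arc by a segment. A point of such a segment has the form

$$x=a_1w+a_2w',\qquad s=a_1w^{-1}+a_2w'^{-1},$$

with $a_1,a_2\ge0$ and $d_\infty(w,w')\le\tau$. Hence

$$1\le\frac{x_js_j}{(a_1+a_2)^2}\le1+\frac{\cosh\tau-1}2\le1+\tau^2 .$$

The proximity measure in iii is therefore at most $\sqrt N\tau^2\le1/N$. So $T\le\mathcal N_\infty(\tau)$, which is polynomial by Theorem 2. ∎

## 7 Concluding remarks

Within relative distance $O(\log m/m)$ of the central path, and below the constant $\tau_0$, the handicap costs a corrector only a logarithmic factor. This holds for every product of $m$ symmetric cones. At distance $m^{-1+\alpha}$, one corrector step is already as hard as the whole $P$-matrix LCP. For large handicap, a short polygonal path near the central path therefore does not by itself make a problem easier than the general P-LCP.

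These results do not decide whether P-LCP is solvable in polynomial time, since the number of arcs in Theorem 1 need not be polynomial. The upper bounds are in real arithmetic, and the constants have not been optimized. By Corollary 2.i, replacing $e^{Cm\tau}$ by $\exp((m\tau)^{o(1)})$ would give an algorithm for P-LCP with $\exp(L^{o(1)})$ operations. The true dependence on $m\tau$ remains open.

## Appendix

We use the following facts from [10]. Let $L(y)h=y\circ h$ and $P(y)=2L(y)^2-L(y^2)$. If $y$ has eigenvalues $\lambda_a$, these operators act on the Peirce spaces of its Jordan frame as multiplication by $(\lambda_a+\lambda_b)/2$ and $\lambda_a\lambda_b$, respectively.

For $w\succ0$, the map $P(w)$ is a self-adjoint automorphism of each factor cone, and $(P(w)y)^{-1}=P(w)^{-1}y^{-1}$. Thompson distances are invariant under these maps. The speed of a curve in block $i$ is $\|P(w_i^{-1/2})\dot w_i\|_\infty$.

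**Lemma 10** *There is an absolute constant $C_0\ge100$ such that, for every $0<\rho\le1/4$, some blockwise map $\tilde g$ agrees with $g$ on $\{\|y\|_\infty\le\rho\}$ and satisfies (7).*

*Proof* Fix a piecewise polynomial $C^4$ function $\beta:\mathbb R\to[0,1]$ that equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. Let $\tilde g(y)$ be obtained by applying

$$\psi(t)=\beta(t/\rho)\,\frac{t^2}{1+t}$$

to the eigenvalues of $y$. It agrees with $g$ where required, and $|\psi|\le1$ gives the first bound in (7).

Write $\psi(t)=\int\hat\psi(\xi)e^{\mathrm i\xi t}d\xi$. The functions $\rho^{-2}\psi(\rho t)$ are supported in $[-2,2]$ and are bounded in $C^4$ uniformly in $\rho$. Hence, for an absolute constant $C_0\ge100$,

$$\int|\xi|^j|\hat\psi(\xi)|\,d\xi\le C_0\rho^{2-j}\qquad(j=1,2).$$

Now $\tilde g(y)=\int\hat\psi(\xi)\exp(\mathrm i\xi L(y))e\,d\xi$. The operators $\exp(\mathrm i\xi L(y))$ are unitary. Multiplication by the element $\exp(\mathrm i\xi L(y))e=\exp(\mathrm i\xi y)$ has norm at most 1, by the Peirce decomposition. Also $\|L(h)\|\le\|h\|$.

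Duhamel's formula therefore bounds the first and second derivatives of $\exp(\mathrm i\xi L(y))e$ in direction $h$ by $|\xi|\|h\|$ and $\xi^2\|h\|^2$. Integration gives the remaining bounds. ∎

The derivative $\tilde g'(y)$ can be computed from a spectral decomposition of $y$ by divided differences of $\psi$ [17].
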